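# Sparse regression on Gaussian predictors with nonignorable missing responses: a dichotomy between normal and non-normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a linear model with $s$ active predictors out of $p$ when the chance of observing a response depends on that response. The predictors are Gaussian with unknown covariance, and the errors are independent of them. The propensity is an unknown measurable function subject to two restrictions. It is constant along one unknown, sparsely parameterized direction that stays away from the regression plane, and the response rate does not vanish at both ends of any direction in predictor space. No shadow variable has to exist. For every nondegenerate non-normal error law, one estimator has squared prediction error $O_p\{s\log(ep/s)/n\}$ whenever this rate tends to zero. This is the complete-data minimax rate for regular errors, and it gives sure screening under eigenvalue and signal strength conditions. For normal errors, the minimax squared error is instead of order $(\log n)^{-2}$ when $s\log(ep/s)\le n^{1-c}$ for some $c>0$. The general estimator searches over supports. For single-index mechanisms, under further regularity conditions, a weighted combination of two Lasso fits attains the fast rate in polynomial time.

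*Key words and phrases:* High-dimensional data; Minimax rate; Nonignorable nonresponse; Screening; Shadow variable; Stein's characterization.

## 1. Introduction

Penalization (Tibshirani, 1996), screening (Fan and Lv, 2008) and the averaging of screened models (Ando and Li, 2014) all aim to predict a response from many more predictors than observations. With complete data, the benchmark is a squared prediction error of order $s\log(ep/s)/n$ (Raskutti et al., 2011).

Xie, Yan and Tang (2021) carried screening and averaging over to responses missing at random (MAR). Their experiments use Gaussian predictors, both normal and non-normal errors, and several propensity links, some of them misspecified. They left open how to screen when missingness is nonignorable. Behind that question is a more basic one. If the mechanism may depend on the response, and we do not know how, can we still predict at the complete-data rate?

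Earlier work on nonignorable nonresponse follows three main lines. The first uses a shadow variable, which is a predictor excluded from the propensity. See Tang et al. (2003), Wang et al. (2014) and Zhao and Ma (2022), and see Chen et al. (2021) for a search among possible shadow variables. In high dimensions, Zhao et al. (2018) assume instead that the propensity factors into a function of the response and a function of the predictors.

The second line replaces exclusion by other structure. Miao et al. (2016) treat normal, $t$ and mixture outcomes with specified links. D'Haultfœuille and Maurel (2013) obtain identification from extreme outcomes. In semiparametric selection models, Honoré and Hu (2020) derive bounds, and Kim and Lee (2026) obtain root-$n$ estimation from nonlinearity of the selection probability. These results concern a fixed number of predictors.

The third line lets the mechanism be arbitrary apart from bounds on the response probability (Ma et al., 2024; Verchand et al., 2026). Consistency is then possible in Gaussian models, but a fixed amount of nonignorability leaves only logarithmic rates.

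This paper assumes that there is *some* direction in the space of $(X,Y)$ along which the propensity is constant. MAR specifies that this is the $Y$ axis, and a shadow variable specifies a predictor axis. We leave the direction unknown and impose no smoothness on the propensity. We assume Gaussian predictors, independent errors, sparsity and boundedness of the vector describing the direction, and a weak positivity condition. Then the attainable squared prediction error is
$$
O_p\{s\log(ep/s)/n\}\quad\text{for every nondegenerate non-normal error law,}
$$
whereas for normal errors no estimator improves on $(\log n)^{-2}$. The positive result needs no moments or density for the errors, and it is uniform over mechanisms. I am not aware of an earlier root-$n$ result for this class of mechanisms, even in fixed dimension.

Several ingredients have predecessors. The exceptional role of the normal law recalls the Darmois–Skitovich theorem (Kagan et al., 1973). Zhang et al. (2016) used non-normality for identification when selection depends on the outcome alone. Our first step is a form of identification at infinity (Chamberlain, 1986), and our second minimizes a distance from independence (Manski, 1983; Brown and Wegkamp, 2002). The main new ingredient is Lemma 3. It uses Stein's (1972) characterization of the normal law to bound the estimation error *linearly* by that distance.

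Section 2 gives the model and the procedure, and Section 3 states the results. Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Method

Let $(X_i,Y_i,\delta_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,\delta)$. The vector $X\sim N_p(0,\Sigma)$ is always observed, and $Y$ is observed when $\delta=1$. Suppose that
$$
Y=X^\top\beta+\varepsilon, \tag{2.1}
$$
where $\varepsilon$ is independent of $X$ and has an unknown law $F$. Any intercept is absorbed in $F$.

Write $|v|_\Sigma^2=v^\top\Sigma v$ and $|v|_n^2=v^\top\widehat\Sigma v$, where $\widehat\Sigma=n^{-1}\sum_iX_iX_i^\top$. When $E\varepsilon=0$, the loss $|b-\beta|_\Sigma^2$ is the mean squared error of $X^\top b$ as a predictor of $E(Y\mid X)$. Let $\|\cdot\|$ be the Euclidean norm, $\mathbb P_n$ the sample average, and $\mathcal S_s$ the set of vectors with at most $s$ nonzero entries, $1\le s\le p$. Put
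$$
r_n=\{s\log(ep/s)/n\}^{1/2},\qquad R=\{\log(1/r_n)/10\}^{1/2}.
$$

The missingness mechanism is
$$
\Pr(\delta=1\mid X,Y)=\pi(X-\Sigma\theta\varepsilon), \tag{2.2}
$$
where the vector $\theta$ and the measurable function $\pi:\mathbb R^p\to[0,1]$ are both unknown. Thus the propensity does not change when $(X,\varepsilon)$ moves along $(\Sigma\theta,1)$. Every MAR mechanism has this form, with $\theta=0$.

To see what else (2.2) covers, suppose that the propensity is a function of a linear space $\mathcal L$ of forms $\vartheta^\top X+\alpha\varepsilon$ that together involve at most $s$ predictors. Suppose also that $|\alpha|\le H|\vartheta|_\Sigma$ throughout $\mathcal L$. Such an $H$ exists exactly when $\varepsilon\notin\mathcal L$. The map $\vartheta\mapsto-\alpha$ is then a linear functional of norm at most $H$. It equals $\vartheta^\top\Sigma\theta$ for some $\theta\in\mathcal S_s$ with $|\theta|_\Sigma\le H$, and (2.2) follows. Two such sparse examples are:

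- Any function of $(Y,X_U)$, for an unknown set $U$, provided that $\operatorname{var}(X^\top\beta\mid X_U)\ge H^{-2}$.
- Any function of $\gamma^\top X+\alpha Y$, provided that $|\alpha|\le H|\gamma+\alpha\beta|_\Sigma$. Here every active predictor may enter the propensity.

The procedure rests on one identity. Given $\varepsilon=t$, the vector $W=X-\Sigma\theta\varepsilon$ has density $\exp(-t\theta^\top w-t^2|\theta|_\Sigma^2/2)$ relative to $N_p(0,\Sigma)$. Therefore, under the weight $\delta\exp\{-(\varepsilon-\theta^\top W)^2/2-\varepsilon^2/2\}$, the pair $(W,\varepsilon)$ has the product measure
$$
\big\{\pi(w)e^{-(\theta^\top w)^2/2}N_p(0,\Sigma)(dw)\big\}\times\big\{e^{-t^2-t^2|\theta|_\Sigma^2/2}F(dt)\big\}. \tag{2.3}
$$
The weight involves neither $\pi$ nor $F$.

**(1) The first step: construct candidates**

A wrong coefficient vector produces large residuals far out in some direction. Define
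$$
J_n(a,b)=\mathbb P_n\Big[\delta\min\{\cosh(a^\top X),e^{4R^2}\}\big\{I(|Y-X^\top b|\le R^{1/2})-\tfrac12\big\}\Big],
$$
and retain the candidates
$$
\mathcal B_n=\{b\in\mathcal S_s: J_n(a,b)\ge0\text{ for all }a\in\mathcal S_{2s}\text{ with }|a|_n=R\}.
$$

**(2) The second step: choose among the candidates**

For a trial value $(b,k)$ of $(\beta,\theta)$, put
$$
t=Y-X^\top b,\qquad W=X-\widehat\Sigma kt,\qquad \omega=\delta\exp\{-(t-k^\top W)^2/2-t^2/2\}.
$$
For $u=(u_1,u_2,u_3)$ and $z=(z_0,\ldots,z_3)$, let $f=\exp(-\sum_{l=1}^3|u_l^\top W-z_l|)$ and $g=\exp(-|t-z_0|)$. Set
$$
\Gamma_n(b,k;u,z)=\mathbb P_n(\omega)\,\mathbb P_n(\omega fg)-\mathbb P_n(\omega f)\,\mathbb P_n(\omega g).
$$
Let $D_n(b,k)$ be the supremum of $|\Gamma_n|$ over $z\in\mathbb R^4$ and $u_l\in\mathcal S_{4s}$ with $|u_l|_n\le2$. The estimator $(\hat\beta,\hat k)$ minimizes $D_n$, to within $r_n$, over $b\in\mathcal B_n$ and $k\in\mathcal S_s$ with $|k|_n\le2H$. Its only inputs besides the data are the bounds $s$ and $H$. Here and below, an estimator is set to zero if its definition fails.

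**(3) A fast version for single-index mechanisms**

With penalty $A(\log p/n)^{1/2}$, compute two Lasso fits.

- Regress $\delta$ on $X$, keep the $s$ largest coefficients in absolute value, and rescale to obtain $\hat\vartheta$ with $|\hat\vartheta|_n=1$.
- Regress $\delta Y$ on $\delta(1,X^\top)$, and keep the $2s$ largest slopes in absolute value to obtain $\tilde b$.

Let $\mathcal G=n^{-1/2}\mathbb Z\cap[-\log n,\log n]$ and $b_w=\tilde b-w\hat\vartheta$. Among the $w\in\mathcal G$ with $J_n(R\hat\vartheta,b_w)\ge0$ and the $v\in\mathcal G\cap[-H,H]$, minimize
$$
\max_{z_0,z_1\in\mathcal G}\big|\Gamma_n\big(b_w,v\hat\vartheta;(\hat\vartheta,0,0),(z_0,z_1,0,0)\big)\big|. \tag{2.4}
$$
The result $\hat\beta_{\rm fast}=\tilde b-\hat w\hat\vartheta$ is computable in polynomial time.

## 3. Asymptotic properties

Fix $H>0$ and $c_0\in(0,1)$. Let $\rho(a)=E\pi(X+a-\Sigma\theta\varepsilon)$ be the response rate in a population whose predictors are shifted by $a$.

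**Assumption 1.** Model (2.1) holds with $\beta\in\mathcal S_s$, $X\sim N_p(0,\Sigma)$, $\Sigma$ nonsingular, and $\varepsilon\sim F$ independent of $X$.

**Assumption 2.** Model (2.2) holds with $\theta\in\mathcal S_s$ and $|\theta|_\Sigma\le H$.

**Assumption 3.** For every $a\in\mathbb R^p$, $\max\{\rho(a),\rho(-a)\}\ge c_0$.

Assumption 1 places no bounds on the eigenvalues of $\Sigma$ or on the size of $\beta$. Assumption 2 allows $\pi$ to depend on all $p$ coordinates. Assumption 3 is weaker than the usual requirement $\pi\ge c_0$. For example, it holds for every monotone function of one index with $\Pr(\delta=1)\ge c_0$, because one of the two shifts does not lower the response rate. It therefore admits logistic links, probit links and hard truncation.

**Theorem 1.** *Let $\mathcal F$ be a weakly compact set of laws on $\mathbb R$ that contains no normal law and no point mass. There are constants $r_0>0$ and $C$, depending only on $(\mathcal F,H,c_0)$, with the following property. If Assumptions 1–3 hold with $F\in\mathcal F$, and $r_n\le r_0$, then for $1\le x\le r_n^{-1/2}$,*
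$$
\Pr\big(|\hat\beta-\beta|_\Sigma>Cxr_n\big)\le3\exp\{-x^2s\log(ep/s)\}.
$$

One may take $\mathcal F=\{F\}$, so the theorem applies to every nondegenerate non-normal law, including discrete and Cauchy laws. For fixed $p$ it gives root-$n$ consistency.

For regular errors the rate cannot be improved. Suppose that the Kullback–Leibler divergence between $F$ and its shift by $t$ is at most a constant times $t^2$, as for $t$, logistic and Laplace errors. Take $\delta\equiv1$, $\Sigma=I$ and $s\le p/8$. The usual sparse packing and Fano argument (Raskutti et al., 2011), which uses only this divergence bound, then gives a lower bound of order $r_n$.

Since $\max_j|\hat\beta_j-\beta_j|\le\|\hat\beta-\beta\|$, Theorem 1 gives sure screening and ranking consistency under nonignorable missingness.

**Corollary 1.** *In Theorem 1, suppose also that $|v|_\Sigma\ge\lambda\|v\|$ on $\mathcal S_{2s}$ for some $\lambda>0$, and that every nonzero $|\beta_j|$ exceeds $2Cr_n/\lambda$. Then, with probability at least $1-3\{s/(ep)\}^s$, the at most $s$ predictors selected by $\hat\beta$ include all active predictors, and $|\hat\beta_j|$ ranks every active predictor above every inactive one.*

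For normal errors the conclusion fails, even when their law is known.

**Theorem 2.** *Let $F$ be a known nondegenerate normal law. There are positive constants $c$, $C$ and $r_0$, depending only on $(F,H,c_0)$, such that the following hold.*

*(i) For all large $n$, and every $p$, $s$ and nonsingular $\Sigma$,*
$$
\inf_{\tilde\beta}\ \sup\ \Pr\big(|\tilde\beta-\beta|_\Sigma\ge c/\log n\big)\ge1/3,
$$
*where the supremum is over all $(\beta,\theta,\pi)$ satisfying Assumptions 1–3.*

*(ii) If $r_n\le r_0$, there is an estimator that, under Assumptions 1–3, satisfies $|\tilde\beta-\beta|_\Sigma\le C/\log(1/r_n)$ with probability at least $1-3e^{-\sqrt n}$.*

The two bounds match when $s\log(ep/s)\le n^{1-c'}$ for some $c'>0$. The lower bound uses one predictor and a known, non-monotone link bounded below by $c_0$.

Non-normality alone is not enough: Assumption 2 cannot simply be dropped.

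**Proposition 1.** *Suppose that Assumption 1 holds and that $F$ has a known positive density with Lipschitz logarithm. Over all mechanisms with $\Pr(\delta=1\mid X,Y)\ge c_0$, the bound of Theorem 2(i) holds with $c/\log n$ replaced by $c/(\log n)^{1/2}$.*

For the fast version we add one condition.

**Assumption 4.** The propensity is $G(\vartheta^\top X+\alpha\varepsilon)$, where $G$ is unknown, $\vartheta\in\mathcal S_s$, $|\vartheta|_\Sigma=1$, $|\alpha|\le H$ and $E(\delta\vartheta^\top X)\ge c_0$. For some constant $C_0$, the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$ and $E\varepsilon^4\le C_0$.

The quantity $E(\delta\vartheta^\top X)$ is positive for every nonconstant nondecreasing link.

**Theorem 3.** *Suppose that Assumptions 1–4 hold, with $F\in\mathcal F$ as in Theorem 1. Let $p\to\infty$, $s^2\le p$ and $r_n\to0$. If $A$ is a sufficiently large constant, then for some constant $C$, $|\hat\beta_{\rm fast}-\beta|_\Sigma\le Cr_n$ with probability tending to one.*

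## 4. Discussion

Within the model studied here, an analyst with non-normal errors need not decide among MAR, a shadow variable and an index mechanism. Not knowing which one holds does not change the rate $r_n$. With normal errors, the same lack of knowledge reduces the rate to a logarithmic one.

The results have several limits. Normality of the predictors is used in the first step, in (2.3), and in the reduction to three dimensions. Independence of the errors is what supplies the identifying information. The constants in Theorems 1 and 3 come from a compactness argument and are not explicit, and no numerical study is reported. An unknown intercept is not estimated. Corollary 1 concerns a joint screening rule, and it makes no claim about the marginal imputation index of Xie et al. (2021). Whether the rate of Theorem 1 can be attained in polynomial time for general $\pi$ remains open.

## Appendix: Proofs

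Constants $c$ and $C$ may change from line to line. Write $\Delta=b-\beta$. Let $\Gamma$ denote $\Gamma_n$ with $\mathbb P_n$ replaced by expectation and $\widehat\Sigma$ by $\Sigma$. Expectations at data-dependent arguments refer to a fresh observation. Outside Lemma 3, $o(1)$ is uniform as $r_n\to0$.

### A.1 Uniform approximation and the first step

**Lemma 1.** *For small $r_n$ and $1\le x\le r_n^{-1/2}$, there is an event $\mathcal E$ of probability at least $1-3\exp(-x^2nr_n^2)$ on which the following hold.*

*(a) $|u^\top(\widehat\Sigma-\Sigma)v|\le Cxr_n|u|_\Sigma|v|_\Sigma$ for $u,v\in\mathcal S_{4s}$. In particular, $0.9|u|_\Sigma\le|u|_n\le1.1|u|_\Sigma$.*

*(b) $|\mathbb P_n(\delta I_B)-E(\delta I_B)|\le Cxr_n$ whenever $B$ is an intersection of at most 12 half-spaces in $(X,Y)$ whose $X$-coefficients lie in $\mathcal S_{7s}$.*

*(c) $|\Gamma_n-\Gamma|\le Cxr_n$ for all $z$ and all $b\in\mathcal S_{3s}$, $k\in\mathcal S_s$, $u_l\in\mathcal S_{4s}$ with $|k|_n\le2H$ and $|u_l|_n\le2$.*

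*Proof.* The singular values of an $n\times q$ standard Gaussian matrix, $q\le n$, lie within $\sqrt q+y$ of $\sqrt n$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001). Apply this, after whitening, to each of the at most $(ep/s)^{8s}$ sets of $\min(8s,p)$ predictors, with $y^2=18x^2nr_n^2$. This gives (a).

The sets in (b) cut at most
$$
\big[(ep/s)^{7s}\{eN/(7s+2)\}^{7s+2}\big]^{12}
$$
subsets from $N\ge7s+2$ points. Their VC dimension is therefore $V\le Cs\log(ep/s)$. The expected uniform deviation is at most $C(V/n)^{1/2}$, and the deviation exceeds its expectation by $xr_n$ with probability at most $e^{-2nx^2r_n^2}$ (Devroye and Lugosi, 2001, Chapters 2–4). This gives (b).

Each integrand in $\Gamma_n$ is $\delta$ times a product of at most six factors in $[0,1]$ whose upper level sets are slabs. Write each factor as the integral of the indicators of its level sets. Then (b) allows us to replace $\mathbb P_n$ by $E$, with $\widehat\Sigma$ held fixed. The matrix $\widehat\Sigma$ enters only through $u_l^\top\widehat\Sigma k$ and $k^\top\widehat\Sigma k$. The integrands are Lipschitz in these numbers with constant $|t|e^{-t^2/2}\le1$, so (a) completes the proof of (c). ∎

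**Lemma 2.** *Suppose that Assumptions 1–3 hold, that $F$ lies in a fixed tight family, and that $r_n$ is small. On $\mathcal E$, for $b\in\mathcal S_{3s}$ and $a\in\mathcal S_{2s}$ with $|a|_n=R$:*

*(i) $J_n(a,b)>0$ if $|\Delta|_\Sigma\le1/R$;*

*(ii) $J_n(a,b)<0$ if $|\Delta|_\Sigma\ge4R^{-1/2}$ and $|a^\top\Sigma\Delta|\ge R|\Delta|_\Sigma/2$.*

*Consequently $\beta\in\mathcal B_n$, and $|b-\beta|_\Sigma\le4R^{-1/2}$ for all $b\in\mathcal B_n$.*

*Proof.* By Lemma 1(b) and integration over level sets, replacing $\mathbb P_n$ by $E$ in $J_n$ costs at most $Cxr_ne^{4R^2}\le Cr_n^{0.1}$. Removing the truncation costs at most
$$
e^{-4R^2}E\cosh^2(a^\top X)\le\exp(-4R^2+2|a|_\Sigma^2)=o(1).
$$
Exponential tilting now shows that, up to $o(1)$, $J_n(a,b)$ equals $\tfrac12e^{|a|_\Sigma^2/2}$ times
$$
\sum_{\pm}E\Big[\pi(X\pm\Sigma a-\Sigma\theta\varepsilon)\big\{I(|\varepsilon-\Delta^\top X\mp a^\top\Sigma\Delta|\le R^{1/2})-\tfrac12\big\}\Big].
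$$
In case (i) the indicators equal one with probability $1-o(1)$, so the sum is at least $c_0/2-o(1)$.

In case (ii) an indicator can equal one only if $|\varepsilon-\Delta^\top X|\ge R|\Delta|_\Sigma/4$. This requires $|\varepsilon|\ge R^{1/2}/2$ or $|\Delta^\top X|\ge R|\Delta|_\Sigma/8$, which has probability $o(1)$. The sum is then at most $-c_0/2+o(1)$.

For the last assertion, apply (i) to $b=\beta$ and (ii) to $a=R\Delta/|\Delta|_n$. ∎

### A.2 A linear identification inequality

Consider the model in dimension $m\le3$. Let $Z\sim N_m(0,I)$ and $\varepsilon\sim F$ be independent, and suppose that
$$
\Pr(\delta=1\mid Z,\varepsilon)=\pi(Z-h\varepsilon),\qquad \max_\pm E\pi(Z\pm a-h\varepsilon)\ge c_0\quad(a\in\mathbb R^m). \tag{A.1}
$$
For $\Delta,k\in\mathbb R^m$, put $t=\varepsilon-\Delta^\top Z$ and $W=Z-kt$. Define $\omega$ and $g$ as in Section 2, and let $f=\exp(-\sum_{l\le m}|W_l-z_l|)$. Set
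$$
D=\sup_z|E(\omega)E(\omega fg)-E(\omega f)E(\omega g)|.
$$

**Lemma 3.** *Let $\mathcal F$ be as in Theorem 1. There are $\eta_0>0$ and $C$, depending only on $(\mathcal F,H,c_0)$, such that $\|\Delta\|\le CD$ whenever (A.1) holds, $F\in\mathcal F$, $\|h\|\le H$, $\|k\|\le3H$ and $\|\Delta\|\le\eta_0$.*

*Proof.* Otherwise there is a sequence of instances, indexed by $j$, with $0\ne\Delta_j\to0$ and $D_j=o(\|\Delta_j\|)$. We pass to subsequences freely. Thus $m$ is fixed, $h_j\to h$, $k_j\to k$, $F_j\to F\in\mathcal F$ weakly, and $\pi_j\to\pi$ weak-star in $L^\infty$, with $0\le\pi\le1$. The densities of $Z-h_j\varepsilon_j$ converge pointwise, hence in $L^1$. The inequality in (A.1) therefore holds in the limit, and in particular $\pi\ne0$.

We write $\nu(\psi)=\int\psi\,d\nu$. A family in $C_c^\infty$ is called *bounded* if its members are supported in a common compact set and their derivatives of each order are uniformly bounded.

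*Step 1: approximate factorization.* Define the locally finite measure
$$
\mu_j(\Psi)=\iint\Psi(x-k_jt,\,t)\,\pi_j(x-h_je)\,dx\,F_j(de),\qquad t=e-\Delta_j^\top x.
$$
Let $Q_j(\Psi)=E\{\omega\Psi(W,t)\}$, with marginals $Q_{1j}$ and $Q_{2j}$. The density of $Q_j$ relative to $\mu_j$ is $\gamma_{1j}(w)\gamma_{2j}(t)$, where
$$
\gamma_{1j}(w)=\phi_m(w)e^{-(k_j^\top w)^2/2},\qquad\gamma_{2j}(t)=e^{-t^2-\|k_j\|^2t^2/2},
$$
and $\phi_m$ is the standard normal density. Tightness and $\Pr(\delta=1)\ge c_0$ give $c\le Q_j(1)\le1$.

Every $\Phi\in C_c^\infty(\mathbb R^{m+1})$ is the convolution of $\prod_l(1-\partial_l^2)\Phi$ with $\prod_l\frac12e^{-|y_l|}$. Hence
$$
|Q_j(1)Q_j(\Phi)-(Q_{1j}\otimes Q_{2j})(\Phi)|\le D_j\,\Big\|\prod_l(1-\partial_l^2)\Phi\Big\|_{L^1}.
$$
Put $\nu_{1j}=Q_{1j}/\gamma_{1j}$ and $\nu_{2j}=Q_{2j}/\{Q_j(1)\gamma_{2j}\}$, and take $\Phi=\Psi/(\gamma_{1j}\gamma_{2j})$. Uniformly over any bounded family,
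$$
(\nu_{1j}\otimes\nu_{2j})(\Psi)=\mu_j(\Psi)+o(\|\Delta_j\|). \tag{A.2}
$$
The measures $\nu_{1j}$ and $\nu_{2j}$ are uniformly bounded on compact sets. We may assume that they converge vaguely to $\nu_1$ and $\nu_2$.

*Step 2: linearization.* Let $\kappa_j=1-\Delta_j^\top h_j\to1$ and $q_j=k_j-h_j/\kappa_j\to q=k-h$. For fixed $e$, substitute $x=v+h_j(e-\Delta_j^\top v)$. The Jacobian is $\kappa_j$, and we have $t=\kappa_j(e-\Delta_j^\top v)$ and $x-k_jt=v-q_jt$. Let $\tilde\pi_j(v)=\kappa_j\pi_j(v-h_j\Delta_j^\top v)$, and let $\tilde F_j$ be the law of $\kappa_j\varepsilon_j$. Then $\tilde\pi_j\to\pi$ weak-star, $\tilde F_j\to F$ weakly, and
$$
\mu_j(\Psi)=\iint\Psi(v-q_jt,\,t)\,\tilde\pi_j(v)\,dv\,\tilde F_j(de),\qquad t=e-\kappa_j\Delta_j^\top v. \tag{A.3}
$$

For a compactly supported finite signed measure $\sigma$ on $\mathbb R$, define
$$
T_\sigma\chi(w)=\int\chi(w+q_jt)\,\sigma(dt).
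$$
Then $T_{\sigma_1}T_{\sigma_2}=T_{\sigma_1*\sigma_2}$. Take $\Psi(w,t)=\chi(w+q_jt)\psi(t)$ in (A.2) and (A.3), and expand $\psi$ about $e$. Uniformly over bounded families of $\chi$ and $\psi$,
$$
\nu_{1j}(T_{\psi\nu_{2j}}\chi)=\int\chi(v)\tilde\pi_j(v)\big\{\tilde F_j(\psi)-\tilde F_j(\psi')\kappa_j\Delta_j^\top v\big\}dv+o(\|\Delta_j\|). \tag{A.4}
$$

*Step 3: the limiting mechanism is periodic along $q$.* Passing to the limit in (A.2) and (A.3) gives
$$
\pi(w+qt)\,dw\,F(dt)=\nu_1(dw)\nu_2(dt).
$$
The left side is nonzero. So $\nu_1$ has a Lebesgue density $p_1$, $\nu_2$ has a density $p_2$ relative to $F$, and for $F$-almost every $t$,
$$
\pi(w+qt)=p_1(w)p_2(t)\quad\text{for almost every }w.
$$
The essential supremum in $w$ of the left side is $\|\pi\|_\infty\in(0,1]$, whatever the value of $t$. Hence $p_2$ is a positive constant. Rescaling $\nu_{1j}$ and $\nu_{2j}$ by reciprocal constants, we may assume that $\nu_2=F$. Translation is continuous in $L^1_{\rm loc}$, so
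$$
\pi\{\cdot+q(t-t')\}=\pi\quad\text{almost everywhere, for all }t,t'\in\operatorname{supp}F. \tag{A.5}
$$

*Step 4: test functions supplied by non-normality.* The three functionals $F(\psi)$, $F(t\psi)$ and $F(\psi')$ are linearly independent on $C_c^\infty(\mathbb R)$. Indeed, a relation not involving the third would make $F$ a point mass. A relation involving the third says that $F'=(a_1+a_2t)F$ as distributions. Then $F$ has a density proportional to $\exp(a_1t+a_2t^2/2)$ and is normal.

Choose $\xi,\eta,\zeta\in C_c^\infty$ on which the three functionals take the values $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$, respectively. Since $\tilde F_j\to F$, there are functions $\eta_j=\eta+o(1)\xi+o(1)\zeta$ with
$$
\tilde F_j(\eta_j)=\tilde F_j(\eta_j')=0. \tag{A.6}
$$
The continuous functions $\lambda\mapsto\nu_{2j}(e^{\lambda t}\eta_j)$ converge pointwise to $F(e^{\lambda t}\eta)$. This limit vanishes at $\lambda=0$ and has derivative one there. By the intermediate value theorem, there are real $\lambda_j\to0$ with $\nu_{2j}(e^{\lambda_jt}\eta_j)=0$. We can then choose $\zeta_j=\zeta+o(1)\xi$ with $\nu_{2j}(e^{\lambda_jt}\zeta_j)=0$. Note that $\tilde F_j(\zeta_j')\to1$.

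*Step 5: elimination of $\nu_{1j}$.* If $\sigma$ has compact support and $\sigma(e^{\lambda_jt})=0$, define a signed measure $\sigma^\flat$ by
$$
\sigma^\flat(\psi)=\int\Big\{\int_{t_0}^\tau e^{\lambda_j(\tau-t)}\psi(t)\,dt\Big\}\sigma(d\tau). \tag{A.7}
$$
It does not depend on $t_0$, and we fix $t_0\in\operatorname{supp}F$. It has compact support, and
$$
\sigma^\flat(e^{yt})=\sigma(e^{yt})/(y-\lambda_j)\qquad(y\ne\lambda_j).
$$
Comparing Laplace transforms shows that $\sigma_1*\sigma_2^\flat=\sigma_2*\sigma_1^\flat$ for any two such measures.

Put $A_j=(\eta_j\nu_{2j})^\flat$ and $B_j=(\zeta_j\nu_{2j})^\flat$. Their supports and total variations are uniformly bounded. For fixed $\chi\in C_c^\infty$, the families $T_{A_j}\chi$ and $T_{B_j}\chi$ are therefore bounded, and
$$
T_{\zeta_j\nu_{2j}}T_{A_j}\chi=T_{\eta_j\nu_{2j}}T_{B_j}\chi.
$$
Apply $\nu_{1j}$ to both sides and use (A.4). By (A.6), the right side is $o(\|\Delta_j\|)$. Thus
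$$
\int(T_{A_j}\chi)\,\tilde\pi_j\,\ell_j\,dv=o(\|\Delta_j\|),\qquad\ell_j(v)=\tilde F_j(\zeta_j)-\tilde F_j(\zeta_j')\kappa_j\Delta_j^\top v.
$$
For large $j$, the coefficient vector of the affine function $\ell_j$ has norm $N_j\ge\|\Delta_j\|/2$. Along a subsequence, $\ell_j/N_j$ converges to a nonzero affine function $\ell$. By (A.7), $T_{A_j}\chi$ converges boundedly and pointwise on a common compact support, hence in $L^1$. Divide by $N_j$ and take limits. Since $\chi$ is arbitrary,
$$
\int\Big\{\int_{t_0}^\tau\pi(v-qt)\,\ell(v-qt)\,dt\Big\}\eta(\tau)F(d\tau)=0\quad\text{for almost every }v. \tag{A.8}
$$

*Step 6: contradiction.* Apply (A.5) and Fubini's theorem to a countable dense subset of $\operatorname{supp}F$, and then use continuity of translation. For almost every $v$, the function $t\mapsto\pi(v-qt)$ has, up to null sets, every $\tau-t_0$ with $\tau\in\operatorname{supp}F$ as a period. Since $F$ is nondegenerate, there is a period $L>0$ that does not depend on $v$. Let
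$$
\bar\pi(v)=L^{-1}\int_0^L\pi(v-qt)\,dt.
$$
The mean over any period equals the long-run mean, so
$$
\int_{t_0}^\tau\pi(v-qt)\,dt=(\tau-t_0)\bar\pi(v),\qquad\tau\in\operatorname{supp}F.
$$

Insert $\ell(v-qt)=\ell(v)-t\,q^\top\nabla\ell$ in (A.8). Because $F(\eta)=0$ and $F(t\eta)=1$, the first term contributes exactly $\ell(v)\bar\pi(v)$. Because $\pi\ge0$ and $\eta$ has compact support, the second contributes at most $C\|\nabla\ell\|\bar\pi(v)$ in absolute value. Hence $\bar\pi$ vanishes almost everywhere outside
$$
\{v:|\ell(v)|\le C\|\nabla\ell\|\}.
$$
This set is empty if $\nabla\ell=0$ and is a slab otherwise. By Fubini's theorem, $\pi$ itself vanishes almost everywhere outside a slab. Let $a$ tend to infinity along the normal of that slab. Then both expectations in (A.1) tend to zero, which is a contradiction. ∎

### A.3 Proof of Theorem 1

Work on $\mathcal E$, noting that a weakly compact family is tight. By Lemmas 1(a) and 2, the pair $(\beta,\theta)$ is feasible. By (2.3), $\Gamma(\beta,\theta;u,z)=0$ for all $u$ and $z$. Lemma 1(c) therefore gives
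$$
D_n(\hat\beta,\hat k)\le D_n(\beta,\theta)+r_n\le Cxr_n.
$$
Let $\Delta=\hat\beta-\beta$, which we may assume to be nonzero. By Lemma 2, $|\Delta|_\Sigma\le\eta_0$ if $r_0$ is small enough.

Let $u_1,\ldots,u_m$ be a $\Sigma$-orthonormal basis of the span of $\Delta$, $\theta$ and $\hat k$. Then $m\le3$, $u_l\in\mathcal S_{4s}$ and $|u_l|_n\le2$. For a fresh observation, put $Z_l=u_l^\top X$ and $h_l=u_l^\top\Sigma\theta$. Write $X=\sum_lZ_l\Sigma u_l+X^\perp$, where $X^\perp$ is independent of $(Z,\varepsilon)$. Then
$$
X-\Sigma\theta\varepsilon=\sum_l(Z_l-h_l\varepsilon)\Sigma u_l+X^\perp.
$$
So (A.1) holds for the mechanism $v\mapsto E\pi(\sum_lv_l\Sigma u_l+X^\perp)$, with $\|h\|\le H$.

The coordinate vectors of $\Delta$ and $\hat k$ in this basis have norms $|\Delta|_\Sigma$ and $|\hat k|_\Sigma\le3H$. The quantity $D$ of Lemma 3 equals $\sup_z|\Gamma(\hat\beta,\hat k;u,z)|$, with $u_l=0$ and $z_l=0$ for $l>m$. By Lemma 1(c), $D\le D_n(\hat\beta,\hat k)+Cxr_n\le Cxr_n$. Lemma 3 completes the proof. ∎

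### A.4 Proofs of Theorem 2 and Proposition 1

*Lower bounds.* Let $Z=X_1/\Sigma_{11}^{1/2}$, and consider the two models $Y=jdZ+\varepsilon$, $j=0,1$, with $0<d\le1$. Suppose that their sub-densities of $(X,Y)$ on $\{\delta=1\}$ agree on a set $B$. These sub-densities determine the observed laws, which thus differ in total variation by at most $\Pr_0(B^c)+\Pr_1(B^c)$. If this is $o(1/n)$, then under one of the two models any estimator errs by at least $d/2$ with probability at least $1/2-o(1)$.

For Theorem 2, standardize $Y$ so that $F=N(0,1)$. This changes $H$ and the loss by constant factors. Put $\lambda^2=2/H$ and
$$
L_0=\frac{\sqrt d}{\lambda}\Big(Y-\frac{\lambda^2+d}{2}Z\Big),\qquad L_1=\frac{\sqrt d}{\lambda}\Big(Y+\frac{\lambda^2-d}{2}Z\Big).
$$
In model $j$, use the propensity $\max(e^{-L_j^2/2},c_0)$. With $h=2/(\lambda^2+d)\le H$, the index $L_0$ is proportional to $Z-h\varepsilon$ in model 0, and $L_1$ is proportional to $Z+h\varepsilon$ in model 1. Assumptions 1–3 thus hold, with $\theta$ supported on the first coordinate. Moreover,
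$$
Y^2+L_0^2=(Y-dZ)^2+L_1^2,
$$
so the sub-densities agree on $B=\{\max_jL_j^2\le2\log(1/c_0)\}$. Under both models, each $L_j$ is centered normal with variance at most $Cd$. Hence $\Pr_j(B^c)\le4e^{-c/d}$. Taking $d=c/(2\log n)$ proves part (i).

For Proposition 1, let $f_\varepsilon$ be the error density and $L$ the Lipschitz constant of its logarithm. In model $j$, use the propensity
$$
\max\Big[c_0,\ \frac{\min\{f_\varepsilon(Y),f_\varepsilon(Y-dZ)\}}{f_\varepsilon(Y-jdZ)}\Big].
$$
The sub-densities agree on $B=\{Ld|Z|\le\log(1/c_0)\}$, and $\Pr_j(B^c)\le2e^{-c/d^2}$. Take $d^2=c/(2\log n)$.

*Upper bound in Theorem 2.* Again take $F=N(0,1)$. Let $\tilde\beta$ be any $b\in\mathcal B_n$ such that
$$
\mathbb P_n\big[\delta\min\{e^{v^\top X+\tau(Y-X^\top b)},e^{4R^2}\}\big]\le2e^{(|v|_n^2+\tau^2)/2} \tag{A.9}
$$
for all $|\tau|\le R$ and all $v\in\mathcal S_{3s}$ with $|v|_n\le R$. Work on $\mathcal E$ with $x=r_n^{-1/2}$, which has probability at least $1-3e^{-\sqrt n}$. By Lemma 1, the left side of (A.9) is within $o(1)$ of its expectation, and $|v|_n^2=|v|_\Sigma^2+o(1)$. Together with Lemma 2, this shows that $\beta$ is feasible.

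Let $\Delta=\tilde\beta-\beta\ne0$. By Lemma 2, $|\Delta|_\Sigma\le1$. Take
$$
a=\pm\frac{R\Delta}{2|\Delta|_\Sigma},\qquad\tau=\mp\frac{R}{8(H+1)},\qquad v=a+\tau\theta+\tau\Delta,
$$
with the sign chosen so that $\rho(\Sigma a)\ge c_0$. Then $v\in\mathcal S_{3s}$ and $|v|_\Sigma\le5R/8$. The exponent on the left of (A.9) is $(a+\tau\theta)^\top X+\tau\varepsilon$. Its variance is at most $R^2/2$, so removing the truncation changes the expectation by at most $e^{-3R^2}$.

Tilting by this exponent shifts $X$ by $\Sigma(a+\tau\theta)$ and $\varepsilon$ by $\tau$. It therefore shifts the argument of $\pi$ by exactly $\Sigma a$, and the untruncated expectation is
$$
\rho(\Sigma a)\exp\{(|a+\tau\theta|_\Sigma^2+\tau^2)/2\}.
$$
Hence (A.9) implies
$$
-C\le|v|_\Sigma^2-|a+\tau\theta|_\Sigma^2\le-|\tau|R|\Delta|_\Sigma+\tau^2(2H+1)|\Delta|_\Sigma\le-\tfrac34|\tau|R|\Delta|_\Sigma.
$$
Thus $|\Delta|_\Sigma\le C/R^2$, which proves part (ii). ∎

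### A.5 Proof of Theorem 3

Put $T=\vartheta^\top X$ and write $X=\Sigma\vartheta T+X^\perp$, where $X^\perp$ is independent of $(T,\varepsilon,\delta)$. The population regression of $\delta$ on $X$ has coefficient $E(\delta T)\vartheta$.

Let $w_0+w_*T$ be the linear projection of $\varepsilon$ on $(1,T)$ given $\delta=1$. The conditional density of $T$ is at most $\phi_1/c_0$, so its conditional variance is bounded below and $|w_0|+|w_*|\le C$. The population regression of $\delta Y$ on $\delta(1,X^\top)$ has slope $\beta+w_*\vartheta$.

We use two standard facts about the Lasso. Suppose that the design rows are independent, identically distributed and uniformly sub-Gaussian, with second-moment eigenvalues bounded below, and that $s\log p=o(n)$. Then the restricted eigenvalue condition of order $O(s)$ holds with probability tending to one (Rudelson and Zhou, 2013). On that event, if the target is $O(s)$-sparse and the penalty $\lambda$ is at least twice the maximum norm of the score at the target, the Euclidean error is at most $C\lambda\sqrt s$ (Bickel et al., 2009).

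Both designs meet these conditions, by the decomposition of $X$ and the bounds on $T$ above. In both regressions the residual is a function of $(T,\varepsilon,\delta)$ with bounded fourth moment. The parts of the score that come from the intercept and from $T$ are $O_p(n^{-1/2})$. The part that comes from $X^\perp$ is conditionally Gaussian, with coordinate variances at most $C/n$ with probability tending to one. The penalty condition therefore holds for large $A$.

Keeping the largest coordinates at most doubles the Euclidean error, and $\log p\le2\log(ep/s)$. Using also Lemma 1(a) with $x=1$ and $E(\delta T)\ge c_0$, we obtain, with probability tending to one,
$$
|\hat\vartheta-\vartheta|_\Sigma\le Cr_n,\qquad|b_w-\beta-(w_*-w)\hat\vartheta|_\Sigma\le Cr_n\quad\text{for all }w.
$$
Lemma 2(i) shows that the grid point nearest to $w_*$ is retained. Lemma 2(ii) shows that every retained $w$ has $|w-w_*|=o(1)$.

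On bounded sets, $\Gamma$ is Lipschitz in $(\Delta,k,u)$ for the norm $|\cdot|_\Sigma$, and it is Lipschitz in $z$. To see this, differentiate the integrands along a segment and use the boundedness of $(1+|t|)e^{-t^2/2}$. Also, $E(\omega f)\le Ce^{-|z_1|}$ and $E(\omega g)\le Ce^{-|z_0|}$, so values of $z$ outside the range of the grid contribute $O(1/n)$.

By Lemma 1(c), for retained $w$, (2.4) is thus within $Cr_n$ of the quantity $D$ in Lemma 3 for
$$
m=1,\quad Z=T,\quad h=-\alpha,\quad\Delta=w_*-w,\quad k=v.
$$
By (2.3), this $D$ vanishes at $(w,v)=(w_*,-\alpha)$, so it is $O(n^{-1/2})$ at the nearest admissible grid point. At the minimizer, therefore, $D\le Cr_n$. Lemma 3 gives $|\hat w-w_*|\le Cr_n$, and the theorem follows. ∎
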